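# Overlapping Interventions Identify Linearly-Mixed Causal Representations under Unknown Measurement Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A do-intervention makes a latent variable constant, and the resulting zero variances are known to reveal a linear mixing. Measurement noise erases these zeros. We ask which interventions still identify the representation when the noise covariance is unknown and unrestricted. With known targets, a design works for all models exactly when it separates the variables and targets every pair jointly somewhere. Multi-node interventions thus become necessary. With unknown targets, we give a necessary and sufficient condition for variance sparsity to select both the noise covariance and the representation. For random designs with unknown targets, identifiability has a sharp threshold at intervention probability one half. The optimal number of environments is the same with known and unknown targets, and at most one more than without noise. When each variable is targeted in a majority of environments, a fixed-point iteration on complex matrices recovers the noise covariance at a dimension-free geometric rate. This yields a stable polynomial-time estimator of the mixing.

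## 1 Introduction

Causal representation learning seeks the latent causal variables behind a set of measurements. For linear mixtures, Bing, Ninad, Wahl and Runge (2024) gave a simple principle. Under sufficiently diverse multi-node do-interventions, the true representation is the one with the fewest coordinates of nonzero variance, averaged over environments. The principle needs neither a parametric causal model nor the intervention targets. Lee, Jin and Aragam (2026) have since used the same rank deficiencies to obtain finite-sample guarantees for linear causal models from logarithmically many environments.

Both results assume exact measurements. Once noise with a positive definite covariance is added, every coordinate of every representation has positive variance. A known noise covariance could be subtracted. An unknown one, however, may contain correlated sensor error or any number of background sources, and no single environment distinguishes it from the signal.

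We therefore ask: *can the interventions that identify the representation also identify the noise?* An environment that freezes all latent variables at once would do so trivially. We determine how much less suffices.

Our **main contributions** are the following.

1. We characterize the designs that identify the mixing when targets are known (Theorem 5). We also characterize those for which variance sparsity remains valid when targets are unknown (Theorem 6).
2. We find the exact minimum number of environments (Corollary 7) and a sharp threshold for random designs (Corollary 8).
3. Under a majority condition, we give a polynomial-time algorithm that recovers the noise covariance, the number of latent variables, the targets and the mixing, with explicit error bounds (Theorem 10).

## 2 Motivating Example

**Example 1.** Let $X=ZL+\varepsilon$ with $Z=(Z_1,Z_2)$ and $\varepsilon\sim\mathcal N(0,N)$. Let $\eta_1,\eta_2$ be standard Gaussian, with $\eta_1,\eta_2,\varepsilon$ independent. Compare the models

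$$Z_1:=\eta_1,\quad Z_2:=\tfrac12Z_1+\eta_2,\qquad L=\begin{bmatrix}3&0\\0&3\end{bmatrix},\quad N=\begin{bmatrix}21&20\\20&21\end{bmatrix},$$

$$Z_1:=\eta_1,\quad Z_2:=-\tfrac12Z_1+\eta_2,\qquad L=\begin{bmatrix}5&4\\4&5\end{bmatrix},\quad N=\begin{bmatrix}5&0\\0&5\end{bmatrix}.$$

Under no intervention, under $\mathrm{do}(Z_1=0)$ and under $\mathrm{do}(Z_2=0)$, both models give centered Gaussian data with respective covariances

$$\begin{bmatrix}30&24.5\\24.5&32.25\end{bmatrix},\qquad\begin{bmatrix}21&20\\20&30\end{bmatrix},\qquad\begin{bmatrix}30&20\\20&21\end{bmatrix}.$$

Observational data and one intervention per node therefore cannot tell an unmixed representation from a heavily mixed one. Without noise, the same design would identify the mixing. What is missing is an environment that exposes the correlation between the noise on $Z_1$ and the noise on $Z_2$, and for this both must be frozen together.

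## 3 Disentanglement from Noisy Multi-Node Interventions

### 3.1 Problem Setting

**Notation.** We write $[d]=\{1,\dots,d\}$, and $\mathbb R^J$ for the vectors supported on $J$. Data vectors are rows and all other vectors are columns. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order.

**Data Generating Process.** There are $d\ge2$ latent variables and $k$ environments. A *design* consists of target sets $T_1,\dots,T_k\subseteq[d]$ and a random environment $E$ with known probabilities $p_e>0$. Put $S_e=[d]\setminus T_e$. A *model* with this design has observations

$$X^e=Z^eL+\varepsilon^e\in\mathbb R^m,$$

with finite second moments, where:

- $L\in\mathbb R^{d\times m}$ has rank $d$;
- $Z^e_j$ is constant for $j\in T_e$, and $(Z^e_j)_{j\in S_e}$ has a nonsingular covariance;
- $\varepsilon^e$ is uncorrelated with $Z^e$, and its covariance $N\succeq0$ does not depend on $e$.

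We call the model *structural* if all $Z^e$ arise from do-interventions on one acyclic structural causal model (SCM) with independent exogenous variables. Bing et al. (2024) study structural models with $N=0$. Our positive results hold for all models, so they allow confounding and changes in the untargeted mechanisms.

The observed covariances are

$$\Sigma_e=R_e+N,\qquad R_e:=L^\top\mathrm{Cov}(Z^e)L.$$

**Objective.** Two mixing matrices are *equivalent* if they differ by permuting and rescaling rows. We want to recover $N$, and $L$ up to equivalence. An invertible $\hat W\in\mathbb R^{m\times m}$ *disentangles* if $L\hat W$ has exactly $d$ nonzero entries, lying in distinct rows and columns. Each latent variable then appears in its own coordinate of $X\hat W$, up to scale and additive noise. Subtracting $N$ gives the latent covariances in every environment.

The following adapts the variance density of Bing et al. (2024, Definition 2).

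**Definition 1 (Excess variance density).** A *candidate* is a pair $(\hat W,\hat N)$ with $\hat W$ invertible and $0\preceq\hat N\preceq\Sigma_e$ for all $e$. Its density in environment $e$ is

$$\nu_e(\hat W,\hat N):=\#\{l\in[m]:\hat w_l^\top(\Sigma_e-\hat N)\hat w_l\ne0\},$$

where $\hat w_l$ is column $l$ of $\hat W$.

Fix an invertible $W$ with $LW=[\,I_d\ \ 0\,]$. The ground truth $(W,N)$ is a candidate with density $|S_e|$.

### 3.2 Assumptions

The first assumption is that of Bing et al. (2024, Assumption 4).

**Assumption 2 (Separation).** For all $i\ne j$, some environment has $j\in T_e$ and $i\notin T_e$.

The next two account for the noise, with known and unknown targets respectively.

**Assumption 3 (Overlap).** For all $i,j$, some environment has $i,j\in T_e$.

**Assumption 4 (Dominance).** For every nonempty $J\subseteq[d]$,

$$\max_e|J\cap T_e|>\mathbb E|J\cap S_E|.$$

Thus in each group of variables, some environment must freeze more members than the average environment leaves free. Dominance implies overlap: if no target set contains $J=\{i,j\}$, the left side is at most $1$ and the right side is at least $1$.

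A simple sufficient condition for dominance is a *majority with margin* $\gamma>0$:

$$P(j\in T_E)\ge\tfrac12+\gamma\quad\text{for all }j.\tag{1}$$

Indeed, (1) gives $\mathbb E|J\cap T_E|>|J|/2>\mathbb E|J\cap S_E|$. With equal weights, it holds in the motivating example and in all experiments of Bing et al. (2024).

### 3.3 Identifiability Results

All proofs are in Appendix A.

**Theorem 5 (Known targets).** Fix a design.

(a) Under separation and overlap, the target sets and the covariances $\Sigma_e$ determine $N$, and they determine each row of $L$ up to scale.

(b) If either assumption fails, there are two structural linear Gaussian models with this design that have inequivalent mixing matrices and the same observed distribution in every environment.

In particular, no single-node design works for all models, whereas targeting all pairs works when $d\ge3$. With at most $t\ge2$ targets per environment, overlap requires $k\ge d(d-1)/(t(t-1))$.

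Our main result dispenses with knowledge of the targets and of $d$.

**Theorem 6 (Disentanglement via excess variance sparsity).** Fix a design.

(a) Suppose separation and dominance hold. In every model with this design, any candidate satisfying

$$\mathbb E\,\nu_E(\hat W,\hat N)\le\mathbb E|S_E|\tag{2}$$

has $\hat N=N$, and its matrix $\hat W$ disentangles.

(b) If either assumption fails, some Gaussian model with this design has a candidate that satisfies (2) and does not disentangle.

(c) Suppose two models have the same $p_e$ and $\Sigma_e$, and each has a design satisfying both assumptions. Then they have the same $d$ and $N$, equivalent mixing matrices, and the same targets up to relabeling.

The proof counts the signs of the eigenvalues of $\hat N-N$. Variables that are frozen together force negative eigenvalues, while only positive eigenvalues can create new zero variances. Dominance ensures that a wrong $\hat N$ loses more zeros than it gains.

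**Corollary 7 (Number of environments).** The least $k$ for which some design has the guarantee of Theorem 5(a) is

$$\min\Big\{k:\binom{k}{\lfloor k/2\rfloor+1}\ge d\Big\}.$$

The same holds for Theorem 6(a). In both cases the minimum is attained by a design satisfying (1).

By Sperner's theorem, separation alone is achievable exactly when $\binom{k}{\lfloor k/2\rfloor}\ge d$. Unknown noise therefore costs at most one more environment, and none when the noiseless optimum is odd. For $d=30$, seven environments are optimal with or without noise.

For designs that are not chosen carefully, knowing the targets does matter.

**Corollary 8 (Threshold for random designs).** Fix $\pi\in(0,1)$. Target each variable independently with probability $\pi$ in each of $k$ equally weighted environments, where $c_\pi\log d\le k\le d$ and $c_\pi$ is a sufficiently large constant. The following hold with probability tending to one as $d\to\infty$.

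(a) For every $\pi$, separation and overlap hold.

(b) If $\pi>1/2$, then (1) also holds, with $\gamma=(\pi-1/2)/2$.

(c) If $\pi<1/2$, then for a suitable coupling of two such random designs, there is a structural model for each such that the two have identical observed distributions. Their mixing matrices are inequivalent and depend only on $d$.

Below one half, then, no method without target information succeeds on all structural models, even if it knows $\pi$. The SCMs in (c) are nonlinear and tailored to the design. The next result shows that the sparsity principle already fails on a fixed linear SCM.

**Proposition 9 (Small target sets).** For each $d\ge3$, there are a linear Gaussian SCM, matrices $L,N$, and a pair $(\hat W,\hat N)$ with the following property. The matrix $\hat W$ does not disentangle, yet the pair is a candidate satisfying (2) for every design with all $|T_e|\le d/3$.

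## 4 Practical Algorithm

Minimizing the density directly is a nonconvex combinatorial problem. Under (1) it can be avoided. Suppose we have symmetric estimates with $\|\hat\Sigma_e-\Sigma_e\|\le\tau$, where $\tau>0$. Let $\kappa$ be an upper bound on the ratio of the largest to the smallest nonzero singular value of $L$. Let $\lambda>0$ be a lower bound on the nonzero eigenvalues of all $R_e$.

**Noise Covariance.** Choose $s\ge\max(\|N\|,\tau)$, for example $s=\|\hat\Sigma_1\|+\tau$. With $\mathrm i=\sqrt{-1}$, start at $M_0=\mathrm isI$ and iterate

$$M_{n+1}=\overline{M_n+\Big(\sum_ep_e(\hat\Sigma_e-M_n)^{-1}\Big)^{-1}}+\mathrm i\tau I,\tag{3}$$

where the bar is entrywise conjugation. Return $\hat N=\operatorname{Re}M_n$.

For each column $w$ of $W$, a majority of the vectors $\Sigma_ew$ equal $Nw$. The iteration carries out this majority vote without knowing $W$.

**Targets and Mixing.** Let $\hat P_e$ project onto the eigenvectors of $\hat\Sigma_e-\hat N$ with eigenvalue above $\lambda/2$. For nonempty $A\subseteq[k]$, let $\hat V_A$ be spanned by the eigenvectors of $\sum_{e\in A}(I-\hat P_e)$ with eigenvalue at most $1/(2\kappa^2)$. Start with an empty list $\mathcal F$ and repeat the following pass.

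1. Set $A=\varnothing$. For $e=1,\dots,k$, add $e$ to $A$ if $\dim\hat V_{A\cup\{e\}}$ exceeds the number of sets in $\mathcal F$ that contain $A\cup\{e\}$.
2. If $A$ is empty, stop. Otherwise append $A$ to $\mathcal F$, and report a latent variable with mixing direction $\hat V_A$ that is targeted exactly in the environments outside $A$.

**Theorem 10 (Convergence and stability).** Suppose (1) holds.

(a) All inverses in (3) exist, and for every $n$,

$$\|\operatorname{Re}M_n-N\|\le\kappa^2\left[4s\Big(\frac{1-2\gamma}{1+2\gamma}\Big)^n+\frac{12\tau}{\gamma^2}\right].$$

(b) Suppose also that separation holds, that $n\ge\log(s/\tau)/(4\gamma)$, and that

$$\beta:=\frac{56\,k\kappa^4\tau}{\gamma^2\lambda}<1.$$

Then the algorithm recovers $d$ and all targets exactly, up to relabeling. For each row of $L$, it returns a line whose angle to that row has sine at most $\beta$. It uses $O(k(n+d))$ inversions and eigendecompositions of $m\times m$ matrices.

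The contraction factor in (a) does not depend on the dimension, the mixing, the SCM or the noise. The final error is linear in $\tau$, so sample covariances of sub-Gaussian data give the usual inverse square-root rate in the sample size. Part (a) also tolerates corruption. If inputs of total weight $\alpha<\gamma$ are replaced by arbitrary real symmetric matrices, it holds with margin $\gamma-\alpha$.

## 5 Related Work

The setting and the sparsity principle come from Bing et al. (2024). Once $\hat N=N$ is established, our proof of Theorem 6(a) ends with their argument, which they adapt from Lachapelle et al. (2023). Lee et al. (2026) recover targets and mixing by intersecting the ranges of covariance matrices. With an additional change of exogenous variances, they also recover a linear latent graph. The second stage of our algorithm uses their intersections, with a greedy search in place of enumerating all sets of environments. Varıcı et al. (2024) treat unknown multi-node stochastic interventions. These three interventional results all assume noiseless observations.

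Existing treatments of noise restrict either the noise or the latent variables. Khemakhem et al. (2020) take the noise distribution as known. Wu et al. (2026) estimate an isotropic Gaussian noise level, given the graph and the targets. Closest in idea are Sethuraman and Fekri (2026), who use interventions to calibrate measurement noise when the mixing and targets are known and the noise covariance is diagonal. Pfister et al. (2019) allow an arbitrary stationary noise covariance but require independent sources. Hälvä et al. (2021) allow an unknown noise distribution, using dependence between observations and excluding Gaussian signal components. To our knowledge, designs that identify dependent, possibly Gaussian variables under an unrestricted noise covariance have not been characterized before.

Minimizing rank after subtracting a diagonal noise covariance is the classical Frisch problem (Ning et al., 2015). Lemma 11 identifies $N$ as a constrained median in the rank metric, a notion studied by Zanetti et al. (2013). For $m=1$ and $\tau=0$, two steps of (3) form the iteration of Okamura and Otobe (2021) for the Cauchy maximum likelihood estimator. That estimator collapses onto any atom of mass above one half (Copas, 1975). Ševera (2023) describes matrix Cauchy likelihoods, and Zhang (2016) uses a similar collapse of Tyler's estimator for subspace recovery. Our invariant (6) is modeled on the horodiscs in Julia's lemma. In our setting $N$ need not be an atom, since each $\Sigma_e$ may agree with it only on a subspace.

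## 6 Discussion

Without noise, multi-node interventions reduce the number of environments needed. With unknown noise, they supply information that single-node interventions can lack altogether. When they overlap enough, the sparsity principle selects the noise covariance along with the representation.

**Limitations.** The mixing is linear, and the noise covariance must be shared across environments. The converses are worst-case statements, so particular models may be identifiable from weaker designs through mean shifts or non-Gaussianity. Theorem 6(b) ranges over all models of Section 3.1. Its counterexample can be made structural when the sets $T_e\setminus J$ are distinct for some $J$ violating dominance, but we do not prove that dominance is necessary for structural models under every design. The algorithm requires (1), which is stronger than dominance. We do not address graph recovery, and we report no experiments.

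**Outlook.** It is open whether dominance alone permits a polynomial-time algorithm. It is also open which designs with small unknown target sets identify linear SCMs. By Proposition 9, a method for that case must use more than variance sparsity.

## Appendix A. Proofs

Let $\ell_i$ be the transpose of row $i$ of $L$, and let $w_j$ be column $j$ of $W$. By the definition of a model,

$$\ker R_e=\operatorname{span}\{w_j:j\in[m]\setminus S_e\},\qquad V_e:=\operatorname{range}R_e=\operatorname{span}\{\ell_i:i\in S_e\}.$$

Put $B_i=\{e:i\in S_e\}$. Since the $\ell_i$ are linearly independent, every nonempty $A\subseteq[k]$ satisfies

$$V_A:=\bigcap_{e\in A}V_e=\operatorname{span}\{\ell_i:A\subseteq B_i\}.\tag{4}$$

Under separation, the $B_i$ are nonempty and none contains another, so $V_{B_i}=\operatorname{span}\{\ell_i\}$. A square matrix is *monomial* if each row and column has exactly one nonzero entry.

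### A.1 Auxiliary Lemmata

**Lemma 11 (The noise minimizes the expected rank).** Assume dominance. If $\hat N\ne N$ is symmetric and $\hat N\preceq\Sigma_e$ for all $e$, then $\mathbb E\operatorname{rank}(\Sigma_E-\hat N)>\mathbb E|S_E|$.

*Proof.* Apply the congruence by $W$ to all matrices, so that $\ker R_e=\mathbb R^{[m]\setminus S_e}$. Put $D=\hat N-N$ and $\hat R_e=R_e-D\succeq0$. Let $D$ have $n_+$ positive and $n_-$ negative eigenvalues. Let $J\subseteq[m]$ index a maximal linearly independent set of columns of $D$. Then $|J|=n_++n_-\ge1$ and $\mathbb R^J\cap\ker D=\{0\}$. Put $K_e=\ker R_e\cap\ker\hat R_e$, a subspace of $\ker D$.

For $x\in\ker R_e$ we have $x^\top Dx=-x^\top\hat R_ex\le0$, with equality only if $x\in K_e$. The subspace $\mathbb R^{J\setminus S_e}$ lies in $\ker R_e$ and meets $K_e$ trivially, so $D$ is negative definite on it. Hence

$$n_-\ge\max_f|J\setminus S_f|,\qquad\dim\ker R_e\ge\dim K_e+|J\setminus S_e|.$$

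For $x\in\ker\hat R_e$ we have $x^\top Dx=x^\top R_ex\ge0$, again with equality only if $x\in K_e$. So $D$ is positive definite on any complement of $K_e$ in $\ker\hat R_e$, and

$$\dim\ker\hat R_e\le\dim K_e+n_+.$$

Subtracting the two dimension bounds gives

$$\operatorname{rank}\hat R_e-|S_e|\ge|J\setminus S_e|-n_+=n_--|J\cap S_e|.$$

With $J_0=J\cap[d]$, the expectation of the right side is at least

$$|J\setminus J_0|+\max_f|J_0\cap T_f|-\mathbb E|J_0\cap S_E|.$$

This is positive by dominance if $J_0\ne\varnothing$, and it equals $|J|>0$ otherwise. ∎

**Lemma 12 (Exchanging targets).** Let $1\le t<r$. There is an invertible, symmetric, non-monomial $D\in\mathbb R^{r\times r}$ with the following property. For all disjoint $T,U\subseteq[r]$ with $|T|\le t$ and $|U|\le r-t$, there are $C,C'\succeq0$ with

$$\ker C=\mathbb R^T,\qquad\ker C'=\mathbb R^U,\qquad C=DC'D+D.\tag{5}$$

*Proof.* Let $F$ be an $r\times t$ Vandermonde matrix with distinct nodes, so that any $t$ rows are independent. Put $D=\delta I-FF^\top$. For small $\delta>0$, every principal $t\times t$ submatrix of $D$ is negative definite. Also, $D$ is positive definite on $\ker F^\top$. Thus $D$ has $t$ negative and $r-t$ positive eigenvalues. Its diagonal is negative, so if it were monomial it would be negative definite, which it is not.

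Put $K_1=\mathbb R^T$ and $K_2=D^{-1}\mathbb R^U$. Enlarge $T$ to a set $\bar T$ of size $t$ disjoint from $U$. For the form $x^\top Dy$, the space $K_2$ is orthogonal to $\mathbb R^{\bar T}$, which is a maximal negative definite subspace. By Sylvester's law of inertia, the form is positive definite on $K_2$. It is negative definite on $K_1$. Hence there is a $D$-orthogonal decomposition $\mathbb R^r=K_1\oplus K_2\oplus K_3$.

Write $x=x_1+x_2+x_3$ accordingly, fix $c>\|D\|$, and define symmetric matrices by

$$x^\top Cx=x_2^\top Dx_2+x_3^\top(D+cI)x_3,\qquad x^\top\tilde Cx=-x_1^\top Dx_1+c|x_3|^2.$$

They are positive semidefinite, with kernels $K_1$ and $K_2$ respectively, and $C-\tilde C=D$. Take $C'=D^{-1}\tilde CD^{-1}$. ∎

**Lemma 13 (Realization by one SCM).** Let $J\subseteq[d]$ be such that the sets $T_e\setminus J$ are distinct. Let $C_e\succeq0$ be indexed by $J$, with kernel $\mathbb R^{J\cap T_e}$. Then there are an acyclic SCM and do-interventions on the sets $T_e$ under which $Z^e_J\sim\mathcal N(0,C_e)$. The remaining variables are independent of $Z^e_J$, and their law does not depend on the matrices $C_e$.

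*Proof.* Make the variables outside $J$ independent roots, uniform on $[-1,1]$, with intervention value $2$. The set of roots equal to $2$ determines $e$, so the other mechanisms may depend on $e$ through these roots. For $j\in J$, use intervention value $0$ and the mechanism

$$Z_j:=\sum_{i\in J\cap S_e,\ i<j}b_{ij}(e)Z_i+\sigma_j(e)\eta_j,\qquad\eta_j\sim\mathcal N(0,1).$$

Here $b_{ij}(e)$ and $\sigma_j(e)^2>0$ are the regression coefficients and residual variance under $\mathcal N(0,C_e)$. If $j\in T_e$, or if the roots match no environment, define the mechanism by $Z_j:=\eta_j$. ∎

The last lemma is a standard case of the Davis–Kahan theorem.

**Lemma 14 (Spectral thresholding).** Let $A\succeq0$ have range projector $P$ and all nonzero eigenvalues at least $\mu$. Let $\hat A$ be symmetric with $\|\hat A-A\|\le\delta<\mu/2$. Then the projector $\hat P$ onto the eigenvectors of $\hat A$ with eigenvalue above $\mu/2$ has the same rank as $P$, and $\|\hat P-P\|\le2\delta/\mu$.

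*Proof.* The ranks agree by Weyl's inequality, so $\|\hat P-P\|=\|(I-P)\hat P\|$. The matrix $(I-P)\hat A\hat P=(I-P)(\hat A-A)\hat P$ has norm at most $\delta$. On the range of $\hat P$, the matrix $\hat A$ has an inverse of norm at most $2/\mu$. ∎

### A.2 Proof of Theorem 5

(a) For $j\in[d]$, let $U_j$ be the space of vectors $w$ for which $\Sigma_ew$ is the same in all environments targeting $j$. This space is determined by the data and the targets.

For $w\in U_j$, the vector $R_ew=\Sigma_ew-Nw$ is also the same in these environments, so it lies in $\bigcap_{e:\,j\in T_e}V_e$. By overlap and (4), this intersection is zero. Hence $Nw=\Sigma_ew$ for any $e$ targeting $j$.

Each $U_j$ contains $w_j$ and $w_{d+1},\dots,w_m$, so these spaces together span $\mathbb R^m$. This determines $N$, hence all $V_e$, and hence the lines $V_{B_i}=\operatorname{span}\{\ell_i\}$.

(b) Set all intervention values to zero. If separation fails, there are $i\ne j$ such that $j\in T_e$ implies $i\in T_e$. Take independent standard Gaussian latent variables, $L=I$ and independent standard Gaussian noise. Define $Z'$ by replacing $Z_j$ with $Z_j+Z_i$. In every environment, $Z'$ follows the SCM with the single edge $Z'_j:=Z'_i+\eta_j$ under the same intervention. Moreover, $Z=Z'L'$ for a non-monomial $L'$.

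If separation holds and overlap fails, two distinct variables are never targeted together. Place the two models of Example 1 on this pair. In both models, let the other variables be independent standard Gaussians, measured directly with independent standard Gaussian noise. ∎

### A.3 Proof of Theorem 6

(a) A zero diagonal entry of a positive semidefinite matrix forces a zero row. Therefore $\nu_e(\hat W,\hat N)\ge\operatorname{rank}(\Sigma_e-\hat N)$, and (2) together with Lemma 11 gives $\hat N=N$.

Let $F=L\hat W$. Column $l$ now counts toward $\nu_e$ exactly when $F_{il}\ne0$ for some $i\in S_e$. Expanding a nonzero $d\times d$ minor of $F$ gives an injection $\sigma:[d]\to[m]$ with all $F_{i\sigma(i)}\ne0$. The columns in $\sigma(S_e)$ all count, so by (2) no other column does. That is, $F_{il}=0$ whenever $i\in S_e$ and $l\notin\sigma(S_e)$.

Fix $i$ and $l\ne\sigma(i)$. If $l=\sigma(j)$, separation gives an environment with $i\in S_e$ and $j\notin S_e$. If $l\notin\sigma([d])$, take any $e\in B_i$. In both cases $F_{il}=0$, so $\hat W$ disentangles.

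(b) Take $m=d$ and $L=I$. Suppose first that separation fails, with $i\ne j$ such that $j\in T_e$ implies $i\in T_e$. Take $\hat N=N$, and obtain $\hat W$ from $I$ by adding column $i$ to column $j$. This leaves every density unchanged.

Now suppose separation holds and $J$ violates dominance. Put $r=|J|$ and $t=\max_e|J\cap T_e|$. Every variable is targeted somewhere, so

$$1\le t\le\mathbb E|J\cap S_E|<r.$$

Choose $U_e\subseteq J\setminus T_e$ of size $r-t$. Lemma 12, applied to the pairs $(J\cap T_e,U_e)$, gives $D$, $C_e$ and $C'_e$. Let $Z^e_J\sim\mathcal N(0,C_e)$, and let the untargeted variables outside $J$ be independent standard Gaussians. With $c>\|D\|$ and blocks indexed by $J$ and its complement, put

$$N=cI,\qquad\hat N=cI+(D\oplus0),\qquad\hat W=D^{-1}\oplus I.$$

By (5), $\hat W^\top(\Sigma_e-\hat N)\hat W$ is the direct sum of $C'_e$ and the covariance of the variables outside $J$. So the pair is a candidate, with $\nu_e=t+|S_e\setminus J|$. It satisfies (2), and $\hat W$ is not monomial. If the sets $T_e\setminus J$ are distinct, the same computation applies to the structural model of Lemma 13.

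(c) Mark the second model with primes, and assume by symmetry that $\mathbb E|S'_E|\le\mathbb E|S_E|$. Then $(W',N')$ satisfies (2) in the first model. By (a), $N'=N$ and $W'$ disentangles the first model. The nonzero columns of $LW'$ are those that count in some environment, namely the first $d'$. Hence $d=d'$ and $LW'=\Pi L'W'$ for a monomial $\Pi$, so $L=\Pi L'$. Finally, $i\in S_e$ exactly when $\ell_i\in\operatorname{range}(\Sigma_e-N)$, so the targets agree. ∎

### A.4 Proofs of Corollaries 7 and 8 and Proposition 9

*Corollary 7.* By Theorems 5 and 6, either guarantee requires separation and overlap. These say that the $d$ sets $\{e:j\in T_e\}$ intersect pairwise and that none contains another. Milner (1968) proved that such a family of subsets of $[k]$ has at most $\binom{k}{\lfloor k/2\rfloor+1}$ members. Conversely, assign distinct sets of $\lfloor k/2\rfloor+1$ environments to the variables and use equal weights. Then separation and (1) hold. ∎

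*Corollary 8.* Separation fails with probability at most $d^2(1-\pi(1-\pi))^k$, and overlap with probability at most $d^2(1-\pi^2)^k$. For $\pi>1/2$, Hoeffding's inequality shows that (1) fails with probability at most $d\exp(-2k\gamma^2)$. This proves (a) and (b).

For (c), let $r=\lfloor d/2\rfloor$, $J=[r]$ and $t=\lfloor r/2\rfloor$. Draw independent $\xi_{ej}$ uniformly from $[0,1]$, and put $j\in T_e$ when $\xi_{ej}<\pi$. Let $T'_e$ agree with $T_e$ outside $J$, and for $j\in J$ put $j\in T'_e$ when $\xi_{ej}>1-\pi$. Both designs have the required law, and $J\cap T_e$ is disjoint from $J\cap T'_e$.

Since $\pi<1/2$, all these intersections have size at most $t$, except with probability $k\exp(-\Omega(d))$. The sets $T_e\setminus J$ are distinct, except with probability at most $k^2(\pi^2+(1-\pi)^2)^{d-r}$. Outside these two events, take $D,C_e,C'_e$ from Lemma 12 and realize each family of covariances by Lemma 13. Use independent centered Gaussian noise, with $c>\|D\|$ and

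$$(L,N)=(I,\ cI),\qquad(L',N')=(D\oplus I,\ cI+(D\oplus0)).$$

By (5), both models give $X^e_J\sim\mathcal N(0,C_e+cI)$. The other coordinates are independent of $X^e_J$ and have the same law in both models. ∎

*Proposition 9.* Split $[d]$ into a set $P$ of $t=\lfloor d/3\rfloor$ roots and a set $Q$ of sinks. With independent standard Gaussian $\eta_j$, set

$$Z_i:=\eta_i\quad(i\in P),\qquad Z_l:=\sum_{i\in P}B_{il}Z_i+\eta_l\quad(l\in Q).$$

Choose $B$ so that every square submatrix has smallest singular value at least $\sqrt2$. A large multiple of a Cauchy matrix will do. Define the symmetric matrix $D$ by $x^\top Dx=|x_Q|^2-|x_P+Bx_Q|^2$. Put $L=I$, $N=cI$ and $\hat N=cI+D$, with $c>\|D\|$.

Consider an environment with target set $T$, where $|T|\le t$. Write $a=x_P+Bx_Q$ and $b=B_{P,Q\cap T}\,x_{Q\cap T}$. Then $x^\top R_ex=|(a-b)_{P\setminus T}|^2+|x_{Q\setminus T}|^2$, so

$$x^\top(\Sigma_e-\hat N)x=|(a-b)_{P\setminus T}|^2+|a|^2-|x_{Q\cap T}|^2\ge\tfrac12|b_{P\setminus T}|^2-|x_{Q\cap T}|^2\ge0.$$

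The last step uses $|P\setminus T|\ge|Q\cap T|$ and the choice of $B$.

In the blocks $(P,Q)$, let $\hat W=\begin{bmatrix}I&-B\\0&I\end{bmatrix}$, which is not monomial. For $l\in Q\setminus T$, column $l$ has $a=b=0$ and $x_{Q\cap T}=0$, so its excess variance is zero. Hence $\nu_e\le d-|Q\setminus T|\le2t\le d-t\le|S_e|$. ∎

### A.5 Proof of Theorem 10

Choose $W$ to consist of the pseudoinverse $L^+$ followed by an orthonormal basis of $\ker L$ scaled by $\|L^+\|$. Multiply it by a scalar so that $\|W\|=1$. Then $\|W^{-1}\|\le\kappa$.

**(a)** Put $\theta^2=(1-2\gamma)/(1+2\gamma)$ with $\theta\ge0$. For a complex random vector $y$, write $\operatorname{sd}(y)^2=\mathbb E|y-\mathbb Ey|^2$. If a scalar $\xi$ is nonzero with probability at most $q=\frac12-\gamma$, then Cauchy–Schwarz gives

$$|\mathbb E\xi|^2\le q\,\mathbb E|\xi|^2=q\big(\operatorname{sd}(\xi)^2+|\mathbb E\xi|^2\big).$$

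Equivalently, $|\mathbb E\xi|\le\theta\operatorname{sd}(\xi)$. This is the source of the contraction.

For a square matrix $A$, let $\operatorname{Im}A=(A-A^*)/(2\mathrm i)$. This is the entrywise imaginary part when $A$ is complex symmetric. If $\operatorname{Im}A$ is definite, then $A$ is invertible and $\operatorname{Im}(A^{-1})=-A^{-1}(\operatorname{Im}A)(A^{-1})^*$.

We prove by induction that $M_n$ is complex symmetric, that $Y_n:=\operatorname{Im}M_n\succeq\tau I$, and that

$$|W^\top(M_n-N)u|^2\le\rho_n\,u^*Y_nu\qquad\text{for all }u\in\mathbb C^m,\tag{6}$$

where $\rho_0=2s$ and $\sqrt{\rho_{n+1}}=\theta\sqrt{\rho_n}+(1+\sqrt2)\sqrt\tau$. The case $n=0$ follows from $|(\mathrm isI-N)u|^2=s^2|u|^2+|Nu|^2\le2s^2|u|^2$.

*The update.* Write $M=M_n-N$ and $A_e=\hat\Sigma_e-N=R_e+\Delta_e$, where $\|\Delta_e\|\le\tau$. Each $A_e-M$ has negative definite imaginary part. So $G=\mathbb E(A_E-M)^{-1}$ exists, has positive definite imaginary part, and is invertible. The matrix $H=M+G^{-1}$ is complex symmetric, and

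$$M_{n+1}-N=\overline{H-\mathrm i\tau I}.$$

Fix $u$, and put $u_e=(A_e-M)^{-1}G^{-1}u$ and $x_e=A_eu_e$. Then $x_e=Mu_e+G^{-1}u$, so

$$\mathbb Eu_E=u,\qquad\mathbb Ex_E=Hu,\qquad x_e-Hu=M(u_e-u).\tag{7}$$

*The imaginary part.* By (7),

$$\mathbb E[u_E^*x_E]=u^*Hu+\mathbb E[(u_E-u)^*M(u_E-u)].$$

The left side is real because each $A_e$ is real symmetric. Taking imaginary parts and using $Y_{n+1}=\tau I-\operatorname{Im}H$ gives

$$\omega:=u^*Y_{n+1}u=\tau|u|^2+\mathbb E[(u_E-u)^*Y_n(u_E-u)]\ge\tau\,\mathbb E|u_E|^2\ge\tau|u|^2.\tag{8}$$

In particular, $Y_{n+1}\succeq\tau I$.

*The contraction.* Split $W^\top x_e=y_e+z_e$, with $y_e=W^\top R_eu_e$ and $z_e=W^\top\Delta_eu_e$. Coordinate $j$ of $y_e$ vanishes whenever $j\notin S_e$. By (1) and the scalar inequality above,

$$|\mathbb Ey_E|\le\theta\operatorname{sd}(y_E).$$

By (6), (7) and (8),

$$\operatorname{sd}(y_E+z_E)^2=\mathbb E|W^\top M(u_E-u)|^2\le\rho_n\omega,$$

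$$\operatorname{sd}(z_E)^2+|\mathbb Ez_E|^2=\mathbb E|z_E|^2\le\tau^2\,\mathbb E|u_E|^2\le\tau\omega.$$

Therefore

$$|W^\top Hu|\le\theta\operatorname{sd}(y_E+z_E)+\operatorname{sd}(z_E)+|\mathbb Ez_E|\le\big(\theta\sqrt{\rho_n}+\sqrt{2\tau}\big)\sqrt\omega.$$

Since $\tau|u|\le\sqrt{\tau\omega}$, we obtain $|W^\top(H-\mathrm i\tau I)u|^2\le\rho_{n+1}\,u^*Y_{n+1}u$. The matrices $W$ and $Y_{n+1}$ are real, so replacing $u$ by $\bar u$ and conjugating proves (6) for $n+1$.

*The error bound.* We have $1-\theta\ge(1-\theta^2)/2=2\gamma/(1+2\gamma)\ge\gamma$. Hence $\sqrt{\rho_n}\le\theta^n\sqrt{2s}+(1+\sqrt2)\sqrt\tau/\gamma$, and so

$$\rho_n\le4s\theta^{2n}+12\tau/\gamma^2.$$

Since $\|Y_n\|\le\|M_n-N\|$, inequality (6) gives $\kappa^{-2}\|M_n-N\|^2\le\rho_n\|M_n-N\|$. Thus $\|\operatorname{Re}M_n-N\|\le\|M_n-N\|\le\kappa^2\rho_n$, as claimed.

For the statement about corruption, put $R_e=A_e$ and $\Delta_e=0$ in the corrupted environments. Each coordinate of $y_E$ still vanishes with probability at least $\frac12+\gamma-\alpha$, and the rest of the proof is unchanged.

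**(b)** Since $\theta^2\le\exp(-4\gamma)$, the choice of $n$ gives $4s\theta^{2n}\le4\tau\le\tau/\gamma^2$. By (a),

$$\|(\hat\Sigma_e-\hat N)-R_e\|\le\frac{14\kappa^2\tau}{\gamma^2}=\frac{\beta\lambda}{4k\kappa^2}.$$

Let $P_e$ be the projector onto $V_e$. Lemma 14 gives $\|\hat P_e-P_e\|\le\beta/(2k\kappa^2)$.

For nonempty $A$, the matrix $Q_A=\sum_{e\in A}(I-P_e)$ has kernel $V_A$. Put $S_A=\bigcap_{e\in A}S_e$. Because $W^\top V_e=\mathbb R^{S_e}$ and $W^\top V_A=\mathbb R^{S_A}$,

$$x^\top Q_Ax=\sum_{e\in A}\operatorname{dist}(x,V_e)^2\ge\sum_{e\in A}|(W^\top x)_{[m]\setminus S_e}|^2\ge|(W^\top x)_{[m]\setminus S_A}|^2\ge\kappa^{-2}\operatorname{dist}(x,V_A)^2.$$

So the nonzero eigenvalues of $Q_A$ are at least $\kappa^{-2}$, while its estimate has error at most $\beta/(2\kappa^2)$. By Lemma 14 and (4),

$$\dim\hat V_A=\dim V_A=\#\{i:A\subseteq B_i\},$$

and the projectors onto $\hat V_A$ and $V_A$ differ by at most $\beta$.

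Suppose inductively that $\mathcal F$ consists of distinct sets $B_i$. The test in step 1 then succeeds exactly when $A\cup\{e\}$ lies in some $B_i\notin\mathcal F$. If no $B_i$ is missing, the algorithm stops. Otherwise the pass ends with a nonempty $A$ inside a missing $B_i$. Every $e\in B_i$ passed the test when it was examined, so $A=B_i$.

The algorithm therefore lists $B_1,\dots,B_d$ in some order and stops on pass $d+1$. Since $V_{B_i}=\operatorname{span}\{\ell_i\}$, the projector bound is the claimed bound on the angle. Each iteration of (3) uses $k+1$ inversions, and each pass uses at most $k$ eigendecompositions. ∎
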